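# Sharp Analysis of Restarted Stochastic Gradient Methods for the Nash Gap of Nonsmooth Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted stochastic gradient methods attain an $O(1/T)$ duality gap for strongly-convex strongly-concave min-max problems without smoothness. We determine what becomes of this rate when the game is general-sum and has $n$ players. We consider convex, possibly nonsmooth losses on compact convex sets, and stochastic subgradients whose joint Euclidean second moment is at most $G^2$. For $\mu$-strongly monotone games, we prove that the optimal dimension-free bound on the expected *total Nash gap* after $T$ queries is $\Theta\big(\frac{G^2}{\mu}\min\{1,\frac{\log^2(2n)}{T}\}\big)$. For monotone games of diameter $D$, it is $\Theta\big(GD\min\{1,\frac{\log(2n)}{\sqrt T}\}\big)$. Thus no factor $\log T$ is lost outside the zero-sum case, while the number of players multiplies the query complexity by $\log^2(2n)$. The lower bounds hold for all randomized algorithms, even when the players share one smooth loss. The same analysis shows that making the gradient of a smooth convex function small costs exactly two logarithmic factors in the noise-dominated regime, where earlier bounds had one and three.

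## 1 Introduction

This paper studies **stochastic algorithms** for the game in which each player $i\in\{1,\dots,n\}$ solves

$$\min_{x_i\in X_i} f_i(x_i,z_{-i}). \tag{1}$$

Here $z=(x_1,\dots,x_n)$ is the strategy profile, and $f_i$ is convex in $x_i$ but need not be smooth. The game is *monotone* if the players' subgradients, stacked into one vector $F(z)$, form a monotone operator [13]. This class includes standard models of Cournot competition and resource allocation. It also includes convex-concave min-max problems, for which $n=2$ and $f_2=-f_1$. We measure a profile by its total Nash gap [12], the sum of what the players can gain by deviating alone. For min-max problems this is the duality gap.

Yan et al. [16] showed that the fast rate of strongly convex minimization holds for the duality gap of nonsmooth strongly-convex strongly-concave problems. Their analysis averages iterates and uses convexity-concavity of the payoff. In a general monotone game, $f_i$ need not be concave, or even Lipschitz, in the opponents' strategies, and the Nash gap need not be convex. Juditsky et al. [9] bound a weaker variational-inequality gap for monotone operators. Their Nash gap bound additionally requires each loss to be concave in the opponents' strategies and the sum of the losses to be convex.

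For smooth games, one can control the Nash gap by making $\|F\|$ small [8]. With noise, this is done by recursive regularization [1, 7, 4]; see [5] for nonsmooth convex minimization. That approach pays several logarithms of the target accuracy. Even for convex minimization, the bounds of Foster et al. [7] leave their exponent between one and three.

Table 1: Earlier results and results of this paper. The first four rows give the Nash gap after $T\ge\log^2(2n)$ queries. The last two give the noise term in the number of queries needed for $\mathrm E\|F\|\le\epsilon$, with $\ell=\log(LR/\epsilon)$ in the notation of Corollary 2.

| Setting | Works | Restrictions | Bound |
|---|---|---|---|
| Strongly monotone | [16] | Two-player zero-sum | $O(G^2/(\mu T))$, times a confidence factor |
| | This paper | Assumptions 1, 2 | $\Theta(G^2\log^2(2n)/(\mu T))$ |
| Monotone | [9] | Concave in opponents, convex sum | $O(GD/\sqrt T)$ |
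| | This paper | Assumptions 1, 3 | $\Theta(GD\log(2n)/\sqrt T)$ |
| Small gradient | [7] | Convex minimization | $\Omega(\sigma^2\ell/\epsilon^2)$, $O(\sigma^2\ell^3/\epsilon^2)$ |
| | This paper | $\sigma\ge LR$, large $LR/\epsilon$ | $\Theta(\sigma^2\ell^2/\epsilon^2)$ |

**In this paper**, we give upper and lower bounds that match up to absolute constants for all $n$ and $T$. To our knowledge, they are the first such bounds for the Nash gap of general nonsmooth monotone games. Our starting point is Krauss's representation of a monotone operator by an antisymmetric saddle function [10], to which the fast rate of [16] applies. Three further ingredients are needed.

1. *Proximal restarts*, whose errors add in squares, bound the dependence on $n$.
2. *Dilation restarts*, in which the game is regularized by a rescaled copy of itself, turn the duality gap of the saddle function into a Nash gap with no factor $\log T$.
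3. A *tree of hidden directions*, in which progress at one scale changes the problem at all finer scales, shows that $\log^2 n$ is unavoidable.

Table 1 summarizes the comparison.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_Z$ for the projection onto $Z=X_1\times\dots\times X_n$. Logarithms are natural unless a base is shown. The letters $c_0$ and $C$ denote positive absolute constants whose values may change.

**Definition 1.** *The total Nash gap of $z\in Z$ is* $\operatorname{Gap}(z)=\sum_{i=1}^n\big[f_i(z)-\min_{x\in X_i}f_i(x,z_{-i})\big]$.

**Assumption 1.** *Each $X_i$ is a compact convex subset of a Euclidean space, and $f_i$ is convex in $x_i$. The map $F=(F_1,\dots,F_n)$ is Borel, and $F_i(z)$ is a subgradient of $f_i(\cdot,z_{-i})$ at $x_i$. A query at $z\in Z$ returns only a vector $\mathcal G(z)$, drawn with fresh randomness, such that $\mathrm E\,\mathcal G(z)=F(z)$ and $\mathrm E\|\mathcal G(z)\|^2\le G^2$.*

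**Assumption 2.** *$\langle F(z)-F(w),z-w\rangle\ge\mu\|z-w\|^2$ for all $z,w\in Z$, where $\mu>0$.*

**Assumption 3.** *The same inequality holds with $\mu=0$, and $Z$ has diameter at most $D$.*

If $\Delta$ is supported on block $i$ and $z+\Delta\in Z$, convexity gives

$$f_i(z)-f_i(z+\Delta)=-\int_0^1\langle F(z+t\Delta),\Delta\rangle\,dt. \tag{2}$$

By (2) and monotonicity, every profile has gap at most $G^2/(2\mu)$ under Assumption 2, and at most $GD$ under Assumption 3. We call these the *trivial bounds*.

**Definition 2.** *A $\lambda$-model $(Z,\Phi,\mathcal G)$ consists of a compact convex set $Z$, an oracle $\mathcal G$ with mean $F$, and a real function $\Phi$ on $Z\times Z$ with $\Phi(z,w)=-\Phi(w,z)$. Each $\Phi(\cdot,w)$ is lower semicontinuous and $\lambda$-strongly convex, and*

$$\Phi(z,w)\le\langle F(z),z-w\rangle-\tfrac\lambda2\|z-w\|^2. \tag{3}$$

For an antisymmetric convex-concave $\Phi$, define

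$$\operatorname{err}_\Phi(z)=\sup_{w\in Z}\Phi(z,w),\qquad J_\Phi(z)=\sup_{w\in Z}\int_0^1\Phi\big(z,z+t(w-z)\big)\frac{dt}{t}.$$

The first quantity is half the duality gap of $\Phi$ at $(z,z)$. The second controls the integral in (2).

Since $\Phi(z,\cdot)$ is concave and $\Phi(z,z)=0$, the ratio $\Phi(z,z+t(w-z))/t$ is nonincreasing in $t$. Hence $0\le\operatorname{err}_\Phi\le J_\Phi$. In a $\lambda$-model, (3) also gives $J_\Phi(z)\le\|F(z)\|^2/\lambda$.

We say that $(v,e)$ *certifies* $z$ if $\Phi(z,w)\le\langle v,z-w\rangle+e$ for all $w\in Z$.

## 3 Restarted Stochastic Gradient Methods for Monotone Games

**Strongly Monotone Games.** Algorithm 2 repeatedly calls the stochastic gradient method in Algorithm 1. We first treat one call and then the two kinds of restart. All proofs are in the appendices.

**Algorithm 1** $\mathrm{SG}(Z,\mathcal G,\lambda,m,z_1)$

1. For $t=1,\dots,m$, set $z_{t+1}=\Pi_Z\big[z_t-\frac{4}{\lambda(t+1)}\mathcal G(z_t)\big]$.
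2. Return $\sum_{t=1}^m t z_t\big/\sum_{t=1}^m t$.

**Lemma 1.** *Under Assumptions 1 and 2, there is a function $\Phi$ such that $(Z,\Phi,\mathcal G)$ is a $\mu$-model.*

**Lemma 2.** *Run Algorithm 1 on a $\lambda$-model, and suppose $\mathrm E\|\mathcal G(z_t)\|^2\le G^2$ for every $t$. Its output $\bar z$ satisfies $\mathrm E\operatorname{err}_\Phi(\bar z)\le12G^2/(\lambda m)$.*

*Remark.* Neither lemma is new in substance. Lemma 1 is a form of Krauss's theorem [10]. Lemma 2 is an in-expectation version of the fast rate in [16], with the averaging weights of [11]. The algorithms never evaluate $\Phi$.

**Lemma 3 (proximal restart).** *In a model, suppose $(v,e)$ certifies $c\in Z$. For $\lambda>0$, put $\Phi^+(z,w)=\Phi(z,w)+\frac\lambda2(\|z-c\|^2-\|w-c\|^2)$. Let $z\in Z$ and $\varepsilon=\operatorname{err}_{\Phi^+}(z)$. Then $z$ has a certificate $(v^+,e^+)$ for $\Phi$ with*

$$e^+\le\varepsilon,\qquad\|v^+\|^2\le\|v\|^2+2\lambda(\varepsilon+e).$$

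The proof uses an error measure from inexact proximal methods [15]. Doubling $\lambda$ at each restart halves the expected bound on $e$, while the bound on $\mathrm E\|v\|^2$ grows only additively.

Inserting a certificate directly into (2) produces the divergent integral $\int_0^1 e\,dt/t$, and truncating it costs a factor $\log T$. The second restart avoids this loss. For a center $c\in Z$ and a ratio $\alpha\in(0,1)$, write $z^\uparrow=c+(z-c)/\alpha$. The *dilation* of a model is

$$Z'=c+\alpha(Z-c),\qquad\Phi'(z,w)=\Phi(z,w)+\alpha\Phi(z^\uparrow,w^\uparrow).$$

Its oracle $\mathcal G'(z)$ returns $2\mathcal G(z)$ or $2\mathcal G(z^\uparrow)$ according to a fair coin. It uses one query and has mean $F(z)+F(z^\uparrow)$. By Definition 2, the dilation of a $\lambda$-model is a $(\lambda/\alpha)$-model. Its second-moment bound is four times the original one.

**Lemma 4 (dilation restart).** *For every antisymmetric convex-concave $\Phi$ and every $z\in Z'$,*

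$$J_\Phi(z)\le\big(2+\log(1/\alpha)\big)\big(J_{\Phi'}(z)+2\operatorname{err}_\Phi(c)\big).$$

Dilation improves the bound of Lemma 2 by the factor $4\alpha$, whereas Lemma 4 loses only $2+\log(1/\alpha)$. It can therefore be iterated with summable errors. We use geometrically shrinking stages, as in the localization scheme of [6].

**Algorithm 2** Restarted Stochastic Gradient Method for Monotone Games

1. Input: $\mu$, integers $K,S\ge1$, and $z_{\rm init}\in Z$. Set $m=2^S$ and $\lambda_k=2^k\mu$.
2. Set $z^0=\mathrm{SG}(Z,\mathcal G,\mu,m,z_{\rm init})$.
3. For $k=1,\dots,K$, set $z^k=\mathrm{SG}\big(Z,\ \mathcal G(\cdot)+\lambda_k(\cdot-z^{k-1}),\ \lambda_k,\ m,\ z^{k-1}\big)$.
4. Let $(Z_1,\mathcal G_1)$ be the dilation of $(Z,\mathcal G)$ with center $c^0=z^K$ and ratio $2^{-K}$.
5. For $j=1,\dots,S$:
   - set $c^j=\mathrm{SG}(Z_j,\mathcal G_j,256^{j-1}\lambda_K,\ m/2^{j-1},\ c^{j-1})$;
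   - let $(Z_{j+1},\mathcal G_{j+1})$ be the dilation of $(Z_j,\mathcal G_j)$ with center $c^j$ and ratio $1/256$.
6. Return $\bar z=c^S$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $K=\lceil2\log_2(2n)\rceil$ and $T\ge2(K+3)$, and let $m$ be the largest power of two not exceeding $T/(K+3)$. Algorithm 2 makes at most $T$ queries and guarantees*

$$\mathrm E\operatorname{Gap}(\bar z)\le C\,\frac{G^2\log^2(2n)}{\mu T}.$$

*With $K=2$ instead, the largest gain of a single player has expectation at most $CG^2/(\mu T)$, for every $n$.*

For smaller $T$, the trivial bound already has the stated order.

**Corollary 1.** *Under Assumptions 1 and 3, an algorithm that knows $G$ and $D$ attains $\mathrm E\operatorname{Gap}(\bar z)\le CGD\min\{1,\log(2n)/\sqrt T\}$ with $T$ queries.*

**Lower Bounds.** The dependence on $n$ comes from the following family of convex functions.

**Lemma 5.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. For all integers $K,T\ge1$ and all $\mu,\beta>0$, there is a random convex function $g$ on a Euclidean space, with an unbiased stochastic gradient oracle, such that:*

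1. *$\nabla g$ is $2000\gamma^{1-K}\mu$-Lipschitz and $\|\nabla g\|\le510\beta$;*
2. *the oracle has variance at most $4200\beta^2T/K^2$;*
3. *the output $w$ of any randomized algorithm making $T$ queries satisfies $\|\nabla g(w)+\mu w\|\ge\beta$ with probability at least $1/2$.*

**Theorem 2.** *Fix $n,T\ge1$ and $G,\mu>0$. For every randomized algorithm making $T$ queries, there is an $n$-player game satisfying Assumptions 1 and 2 on which*

$$\mathrm E\operatorname{Gap}(\bar z)\ge c_0\frac{G^2}{\mu}\min\Big\{1,\frac{\log^2(2n)}T\Big\}.$$

*For every $D>0$, there is also a game satisfying Assumptions 1 and 3 on which $\mathrm E\operatorname{Gap}(\bar z)\ge c_0GD\min\{1,\log(2n)/\sqrt T\}$. In both games the players share one smooth convex loss. The dimension depends on $n$ and $T$.*

**Corollary 2.** *Let $\sigma\ge LR$, and let $LR/\epsilon$ exceed a sufficiently large absolute constant. Consider monotone $L$-Lipschitz maps $F$ on $\mathbb R^d$ that have a zero of norm at most $R$, accessed through an unbiased oracle of variance at most $\sigma^2$. In the worst case over $d$, the number of queries needed for $\mathrm E\|F(\bar z)\|\le\epsilon$ is*

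$$\Theta\Big(\frac{\sigma^2}{\epsilon^2}\log^2\frac{LR}{\epsilon}\Big).$$

*The same holds when $F$ is restricted to gradients of convex functions.*

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

The map $F_0(z)=F(z)-\mu z$ is bounded and monotone. Let $\mathcal C$ be the closed convex hull of $\{(z,F_0(z),\langle F_0(z),z\rangle):z\in Z\}$, which is compact. Define

$$q(z,w)=\min\{b-\langle v,w\rangle:(z,v,b)\in\mathcal C\}.$$

This function is convex and lower semicontinuous in $z$, and concave and continuous in $w$. Moreover,

$$\langle F_0(w),z-w\rangle\le q(z,w)\le\langle F_0(z),z-w\rangle.$$

The upper bound comes from the generator of $\mathcal C$ at $z$. For the lower bound, monotonicity gives the affine inequality $b-\langle v,w\rangle\ge\langle F_0(w),z-w\rangle$ on the generators, hence on $\mathcal C$. Now

$$\Phi(z,w)=\tfrac12\big(q(z,w)-q(w,z)\big)+\tfrac\mu2\big(\|z\|^2-\|w\|^2\big)$$

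satisfies Definition 2. ∎

### A.2 Proof of Lemma 2

By the minimax theorem for semicontinuous convex-concave functions on compact convex sets [14], $\Phi$ has a value. Antisymmetry makes this value zero, so some $z^*$ satisfies $\Phi(z,z^*)\ge0$ for all $z$.

Write $g_t=\mathcal G(z_t)$, $n_t=F(z_t)-g_t$, $d_t=\|z_t-w\|^2$ and $W=m(m+1)/2$. Nonexpansiveness of the projection gives

$$t\langle g_t,z_t-w\rangle-\tfrac\lambda4td_t\le\tfrac\lambda8\big[t(t-1)d_t-t(t+1)d_{t+1}\big]+\tfrac2\lambda\|g_t\|^2.$$

Summing and using (3), we obtain for all $w\in Z$

$$\sum_tt\,\Phi(z_t,w)\le\frac2\lambda\sum_t\|g_t\|^2+\sum_tt\langle n_t,z_t-w\rangle-\frac\lambda4\sum_tt\|z_t-w\|^2. \tag{4}$$

Taking $w=z^*$ shows that $\frac\lambda4\mathrm E\sum_tt\|z_t-z^*\|^2\le2mG^2/\lambda$.

For general $w$, we have $\|z_t-w\|^2\ge\frac12\|w-z^*\|^2-\|z_t-z^*\|^2$. Also, with $\nu=\sum_ttn_t$,

$$\langle\nu,z^*-w\rangle-\tfrac{\lambda W}8\|w-z^*\|^2\le\frac{2\|\nu\|^2}{\lambda W},\qquad\mathrm E\|\nu\|^2\le mWG^2.$$

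Substitute these bounds into (4), use convexity of $\Phi(\cdot,w)$, and maximize over $w$. The remaining term $\sum_tt\langle n_t,z_t-z^*\rangle$ has mean zero. Hence $W\,\mathrm E\operatorname{err}_\Phi(\bar z)\le6mG^2/\lambda$. ∎

### A.3 Proof of Lemma 3

Let $p$ maximize the upper semicontinuous function $\Phi^+(z,\cdot)$. Put $v^+=\lambda(c-p)$ and $r=z-p$. Optimality of $p$ and concavity of $\Phi(z,\cdot)$ give

$$\Phi(z,w)\le\Phi(z,p)+\langle v^+,p-w\rangle\qquad\text{for all }w\in Z.$$

Also $\varepsilon=\Phi(z,p)-\langle v^+,r\rangle+\frac\lambda2\|r\|^2$. Thus $(v^+,e^+)$ certifies $z$, where $e^+=\varepsilon-\frac\lambda2\|r\|^2$.

The two certificates and antisymmetry give

$$0=\Phi(z,c)+\Phi(c,z)\le\langle v^+-v,z-c\rangle+e+e^+.$$

Multiply by $2\lambda$ and use $\lambda(z-c)=\lambda r-v^+$ to get

$$\|v^+\|^2-\|v\|^2+\|v^+-v\|^2\le2\lambda\langle v^+-v,r\rangle+2\lambda(e+e^+).$$

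The first term on the right is at most $\|v^+-v\|^2+\lambda^2\|r\|^2$. Since $\lambda^2\|r\|^2+2\lambda e^+=2\lambda\varepsilon$, the claim follows. ∎

### A.4 Proof of Lemma 4

Translate so that $c=0$. Put $\varepsilon=\operatorname{err}_\Phi(0)$, $y=z/\alpha$ and $J'=J_{\Phi'}(z)$. Antisymmetry and convexity in the first argument give, for every $w\in Z$,

$$\Phi(z,0)\ge-\varepsilon,\qquad\alpha\Phi(y,w)\ge\Phi(z,w)-\varepsilon. \tag{5}$$

*Large deviations.* By concavity and (5),

$$J'\ge\Phi'(z,\alpha w)=\Phi(z,\alpha w)+\alpha\Phi(y,w)\ge(1+\alpha)\Phi(z,w)-2\varepsilon.$$

Therefore $\operatorname{err}_\Phi(z)\le J'+2\varepsilon$. Fix $w$ and put $\varphi(t)=\Phi(z,z+t(w-z))$. Then

$$\int_\alpha^1\varphi(t)\frac{dt}t\le\log(1/\alpha)\,(J'+2\varepsilon). \tag{6}$$

*Small deviations.* Since $\varphi(t)/t$ is nonincreasing, cutting off the part of the segment where $\varphi<0$ can only increase the integral defining $J_\Phi(z)$. So it suffices to consider $w$ with $\Phi(z,w)\ge0$.

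For $0<\tau\le1/2$, let $w_\tau=z+\tau(\alpha w-z)\in Z'$. Then $w_\tau^\uparrow=y+\tau(w-y)$, and concavity and (5) give

$$\alpha\Phi(y,w_\tau^\uparrow)\ge\tau\alpha\Phi(y,w)\ge-\tau\varepsilon.$$

The point $w_\tau$ is also the midpoint of $z+2\alpha\tau(w-z)$ and $z+2\tau(1-\alpha)(0-z)$. Hence $\Phi(z,w_\tau)\ge\frac12\varphi(2\alpha\tau)-\tau\varepsilon$. Adding the two bounds yields

$$\varphi(2\alpha\tau)\le2\Phi'(z,w_\tau)+4\tau\varepsilon.$$

Integrate against $d\tau/\tau$ over $(0,1/2]$. The integral of $\Phi'(z,w_\tau)$ is at most $J'$, as seen by using the endpoint $w_{1/2}$ in the definition of $J'$. Thus $\int_0^\alpha\varphi(t)\,dt/t\le2J'+2\varepsilon$. Adding (6) completes the proof. ∎

### A.5 Proof of Theorem 1

The algorithm makes at most $(K+1)m+2m\le T$ queries. Let $\Phi$ be given by Lemma 1. Each use of Lemma 2 below is conditional on the earlier stages.

*Proximal stages.* Stage $k\ge1$ runs on the $\lambda_k$-model $\Phi^+$ with center $z^{k-1}$. For its iterates, put $A_t=\lambda_k(\mathrm E\|z_t-z^{k-1}\|^2)^{1/2}$. Then $A_1=0$ and

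$$A_{t+1}\le\Big|1-\frac4{t+1}\Big|A_t+\frac{4G}{t+1}.$$

By induction $A_t\le2G$, so the regularized stochastic gradients have second moment at most $9G^2$.

Let $\varepsilon_k$ be the error of $z^k$ in its own stage. Lemma 2 gives $\mathrm E\,\varepsilon_k\le108G^2/(\lambda_km)$ for $0\le k\le K$. The pair $(0,\varepsilon_0)$ certifies $z^0$. Applying Lemma 3 $K$ times gives a certificate $(v,e)$ of $z^K$ with

$$\mathrm E\,e\le\frac{108G^2}{\lambda_Km},\qquad\mathrm E\|v\|^2\le\sum_{k=1}^K2\lambda_k\mathrm E(\varepsilon_k+\varepsilon_{k-1})\le\frac{648KG^2}m. \tag{7}$$

*Dilation stages.* Let $\Phi_j$ be the saddle function on $Z_j$, and put $U=4G^2/(\lambda_Km)$. The $j$-th model has modulus $256^{j-1}\lambda_K$ and second moment at most $4^jG^2$. Hence

$$\mathrm E\operatorname{err}_{\Phi_j}(c^j)\le12U\cdot32^{1-j},\qquad J_{\Phi_{S+1}}(\bar z)\le U\cdot32^{-S}.$$

The sets $Z_j$ are nested and all contain $\bar z$. Since $2+\log256\le8$, Lemma 4 gives

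$$\mathrm E\,J_{\Phi_1}(\bar z)\le\sum_{j=1}^S2\cdot8^j\cdot12U\cdot32^{1-j}+8^S\cdot32^{-S}U\le257U. \tag{8}$$

*Joining the phases.* Put $\Psi(z,w)=\Phi(z,w)-\langle v,z-w\rangle$, so that $\operatorname{err}_\Psi(z^K)\le e$. The dilation of $\Psi$ in Line 4 is $\Psi'(z,w)=\Phi_1(z,w)-2\langle v,z-w\rangle$.

For $\bar z+\Delta\in Z_1$, let $\varphi(t)=\Phi_1(\bar z,\bar z+t\Delta)$. Strong concavity gives $\varphi(t)\le2\varphi(t/2)-\lambda_Kt^2\|\Delta\|^2/4$. Consequently,

$$J_{\Psi'}(\bar z)\le2J_{\Phi_1}(\bar z)+\sup_\Delta\Big\{2\langle v,\Delta\rangle-\frac{\lambda_K}8\|\Delta\|^2\Big\}\le2J_{\Phi_1}(\bar z)+\frac{8\|v\|^2}{\lambda_K}.$$

Lemma 4 applied to $\Psi$ now yields

$$J_\Psi(\bar z)\le(2+K)\Big(2J_{\Phi_1}(\bar z)+\frac{8\|v\|^2}{\lambda_K}+2e\Big). \tag{9}$$

*The Nash gap.* By (3) and antisymmetry, $\langle F(w),\bar z-w\rangle\le\Phi(\bar z,w)-\frac\mu2\|\bar z-w\|^2$. Insert this into (2). For a deviation $\Delta$ of player $i$,

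$$f_i(\bar z)-f_i(\bar z+\Delta)\le J_\Psi(\bar z)-\langle v,\Delta\rangle-\frac\mu4\|\Delta\|^2\le J_\Psi(\bar z)+\frac{\|v_i\|^2}\mu. \tag{10}$$

Thus $\operatorname{Gap}(\bar z)\le nJ_\Psi(\bar z)+\|v\|^2/\mu$. Our choice of $K$ ensures $n(2+K)\le2^K$, so (7)–(9) give $\mathrm E\operatorname{Gap}(\bar z)\le CKG^2/(\mu m)$. The first claim follows from $m>T/(2(K+3))$. For the second, take $K=2$ and maximize (10) over $i$ instead of summing. ∎

### A.6 Proof of Corollary 1

If $\log(2n)>\sqrt T$, use the trivial bound. Otherwise, add $\frac\mu2\|x_i-(z_{\rm init})_i\|^2$ to each $f_i$, with $\mu=G\log(2n)/(D\sqrt T)\le G/D$. The new game satisfies Assumptions 1 and 2 with $2G$ in place of $G$. The original gap exceeds the new one by at most $\mu D^2/2$. Apply Theorem 1 to the new game, or its trivial bound if $T<2(K+3)$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 5

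The function has $K$ scales, each carrying a hidden gradient of norm about $\beta/\sqrt K$. Cancelling the gradient at one scale replaces the hidden directions at all finer scales. The oracle places its noise so that $\Omega(K)$ scales must be learned one after another, each at a cost comparable to facing the whole variance. Hidden directions, soft projections and rarely revealed gradients are standard devices [3, 2]. The tree and the placement of the noise are what produce the second logarithm.

**Step 1: the function.** *Nodes* are binary strings of length less than $K$, and *leaves* are strings of length $K$. Each node $s$ has its own block $\mathbb R^d$, containing an independent uniformly random unit vector $u_s$. Write $w=(w_0,\dots,w_{K-1})$, where $w_j$ collects the blocks of depth $j$.

Fix two smooth functions:

- $\theta:\mathbb R\to[0,\pi/2]$, equal to $0$ on $(-\infty,1/4]$ and to $\pi/2$ on $[1/2,\infty)$;
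- $\psi:\mathbb R\to\mathbb R$, compactly supported, with $|\psi'|\le1$, $|\psi''|\le1/8$, and $\psi'=1$ on $[-1,1]$.

Let $Q(\omega)=100\sqrt{100^2+\|\omega\|^2}$, $\rho=\nabla Q$ and $P=\nabla^2Q$. Then $\|\rho\|\le100$ and $0\preceq P\preceq I$. Set

$$\kappa=\frac{5\beta}{\sqrt K},\quad r_j=\frac{\gamma^j\kappa}{1000\mu},\quad\delta=\frac{2^{-K}}{200},\quad\omega_j=\frac{w_j}{r_j},\quad y_s=\langle u_s,\rho(\omega_{|s|})\rangle-\delta.$$

Define amplitudes by

$$a_\emptyset=1,\qquad a_{s0}=a_s\cos\theta(y_s/a_s),\qquad a_{s1}=a_s\sin\theta(y_s/a_s).$$

Throughout, an expression with a prefactor $a_s$ is zero when $a_s=0$. At each depth, the squared amplitudes sum to one. Finally, let

$$h(y)=\sum_{\text{nodes }s}\gamma^{|s|}a_s^2\psi(y_s/a_s),\qquad g(w)=\kappa r_0\Big(\sum_j\gamma^jQ(\omega_j)-h(y)\Big).$$

**Step 2: convexity and smoothness.** Put $b_s=\gamma^{-|s|}\partial h/\partial y_s$. We claim that, for a small absolute constant $\gamma$,

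$$|\nabla^2h[\eta,\eta]|\le\frac12\sum_s\gamma^{|s|}\eta_s^2,\qquad|b_s-a_s\psi'(y_s/a_s)|\le\frac{a_s}{100}. \tag{11}$$

For now, replace $\theta$ by $\vartheta+(1-4\vartheta/\pi)\theta$ with small $\vartheta>0$. All amplitudes are then positive, and all functions are smooth.

Let $A_0(a,y_s)=a\cos\theta(y_s/a)$ and $A_1(a,y_s)=a\sin\theta(y_s/a)$. Then $h=h_\emptyset(1,\cdot)$, where $h_s=0$ at leaves and

$$h_s(a,y)=a^2\psi(y_s/a)+\gamma\sum_{i\in\{0,1\}}h_{si}\big(A_i(a,y_s),y\big).$$

Because $\theta'$ has compact support, $\|\nabla A_i\|\le C_1$ and $\|\nabla^2A_i\|\le C_1/a$ for an absolute constant $C_1$. Also $A_i\le a$.

With $t=y_s/a$, the term $a^2\psi(y_s/a)$ has $a$-derivative $a(2\psi-t\psi')$. Its second derivatives are $2\psi-2t\psi'+t^2\psi''$, $\psi'-t\psi''$ and $\psi''$. So, for an absolute constant $M\ge1$, its $a$-derivative is bounded in absolute value by $Ma$, and its Hessian form by $M\eta_a^2+\eta_s^2/4$.

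Choose $\gamma<1$ with $4\gamma M(C_1^2+C_1)\le1/100$. We show by induction from the leaves that

$$|\partial_ah_s|\le2Ma,\qquad|\nabla^2h_s[(\eta_a,\eta),(\eta_a,\eta)]|\le2M\eta_a^2+\frac12\sum_{s'\text{ extending }s}\gamma^{|s'|-|s|}\eta_{s'}^2,$$

where the sum includes $s'=s$. By the chain rule, the two children contribute at most $4\gamma MC_1a\le a/100$ to each of $\partial_ah_s$ and $\partial_{y_s}h_s$. To the Hessian form they contribute their own weighted sums and at most $4\gamma M(C_1^2+C_1)(\eta_a^2+\eta_s^2)$. This closes the induction and proves (11).

Put $B_j=\sum_{|s|=j}b_su_s$, so that $\|B_j\|\le1.01$. Then

$$\nabla_{w_j}g=\kappa\big(\rho(\omega_j)-P(\omega_j)B_j\big),\qquad\text{and hence}\quad\|\nabla g\|\le510\beta. \tag{12}$$

We also need the estimate

$$|\nabla^3Q(\omega)[B,\zeta,\zeta]|\le0.03\,\|B\|\,\zeta^\top P(\omega)\zeta. \tag{13}$$

To prove it, write $(100,\omega)=\Lambda\nu$ with $\|\nu\|=1$ and $\Lambda\ge100$. Identify $\zeta$ with $(0,\zeta)$, and let $\zeta^\perp$ be its component orthogonal to $\nu$; do the same for $B$. Then $\zeta^\top P\zeta=100\|\zeta^\perp\|^2/\Lambda$ and

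$$\nabla^3Q[B,\zeta,\zeta]=-\frac{100}{\Lambda^2}\Big(\langle\nu,B\rangle\|\zeta^\perp\|^2+2\langle\nu,\zeta\rangle\langle B^\perp,\zeta^\perp\rangle\Big).$$

Since $\|\zeta\|\le\Lambda\|\zeta^\perp\|/100$, (13) follows.

In the variables $\omega$, the Hessian form of $g/(\kappa r_0)$ in direction $\zeta$ is

$$\sum_j\gamma^j\zeta_j^\top P(\omega_j)\zeta_j-\nabla^2h[\eta,\eta]-\sum_j\gamma^j\nabla^3Q(\omega_j)[B_j,\zeta_j,\zeta_j],$$

where $\eta_s=\langle u_s,P(\omega_j)\zeta_j\rangle$ for $|s|=j$. We have $\sum_{|s|=j}\eta_s^2\le\zeta_j^\top P(\omega_j)\zeta_j$. By (11) and (13), the form therefore lies between $0$ and twice its first sum. So $g$ is convex, and $\nabla g$ is Lipschitz with constant $2\kappa/r_{K-1}=2000\gamma^{1-K}\mu$.

Now let $\vartheta\to0$. The amplitudes, $h$ and $g$ converge pointwise. The gradients of $h$ and $g$ are uniformly Lipschitz, so they converge too. Convexity, the Lipschitz bound, (12) and the second inequality in (11) pass to the limit. This proves part 1.

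**Step 3: a small gradient requires few zeros.** Call a leaf *active* at $w$ if its amplitude is positive. The squared leaf amplitudes form a probability distribution, under which a leaf extends $s$ with probability $a_s^2$. We claim:

$$\text{if every active leaf has at least }K/4\text{ zeros, then }\|\nabla g(w)+\mu w\|\ge\beta. \tag{14}$$

Let $\pi_j=\sum_{|s|=j}a_{s0}^2\le1$ and

$$E_j=\frac{\nabla_{w_j}g+\mu w_j}\kappa=\rho(\omega_j)+\frac{\gamma^j\omega_j}{1000}-P(\omega_j)B_j.$$

If $\|\omega_j\|>3$, the first two terms point in the same direction and $\|\rho(\omega_j)\|\ge2.99$. Hence $\|E_j\|\ge1$.

If $\|\omega_j\|\le3$, then $\|P(\omega_j)-I\|\le0.0014$, so $E_j$ is within $0.005$ of $\rho(\omega_j)-B_j$. Whenever $a_{s0}>0$, we have $t=y_s/a_s<1/2$. The function $\psi'(t)-t$ is decreasing and equals $1/2$ at $t=1/2$. Thus (11) gives $b_s-y_s\ge0.49a_s\ge0.49a_{s0}$. Project onto the vectors $u_s$ and use $2^{K/2}\delta\le0.005$.

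In both cases we obtain $\|E_j\|\ge0.49\sqrt{\pi_j}-0.01$. The sum $\sum_j\pi_j$ is the expected number of zeros in a random leaf. Under the hypothesis of (14), it follows that $(\sum_j\|E_j\|^2)^{1/2}\ge0.235\sqrt K\ge\beta/\kappa$, which proves (14).

**Step 4: the oracle.** Define the *deficit* of a string by

$$k(\emptyset)=0,\qquad k(s0)=k(s)+1,\qquad k(s1)=\max\{k(s)-1,0\}.$$

A string *turns right at* $s$ if it extends $s1$. A node $s$ is *shielded* at $w$ if both of the following hold:

- $a_s>0$ and $a_{s1}=0$;
- no active leaf extending $s0$ turns right at three or more nodes that lie below $s$ and have deficit $k(s)+1$.

Put $N=24T/K$ and $p_k=\min\{1,2^k/N\}$. At each query, the oracle draws a single $\xi$ uniformly from $[0,1]$. It returns (12) with $b_s$ replaced, at every shielded node, by $b_s\mathbf 1\{\xi\le p_{k(s)}\}/p_{k(s)}$. This oracle is unbiased and does not depend on earlier queries.

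An active leaf passes through at most three shielded nodes of any given deficit $k$. Indeed, its deficit rises to $k+1$ after each of them, so it must turn right at deficit $k+1$ before reaching the next. A fourth such node would therefore unshield the first.

Consequently, the sum of $a_s^2$ over shielded nodes of deficit $k$ is at most $3$. Since the $u_s$ are orthonormal and $0\preceq P\preceq I$, the variance is at most

$$\kappa^2(1.01)^2\sum_{k\ge0}3N2^{-k}\le7\kappa^2N=4200\beta^2T/K^2.$$

This proves part 2.

**Step 5: hidden directions cannot be guessed.** Regard the output as query $T+1$. Let $\tau(s)\in\{1,\dots,T,\infty\}$ be the first query at which the possibly modified coefficient $b_s$ is nonzero. Let $\mathcal E$ be the event that $y_s\le0$ at query $t$ for every node $s$ and every $t\le\min\{\tau(s),T+1\}$.

Fix $s$, and condition on the algorithm's seed, the oracle's draws and all other hidden vectors. Consider the modified run in which the $u_s$ term is deleted from every answer. Its queries agree with the true ones through time $\min\{\tau(s),T+1\}$. They depend on $u_s$ only through its inner products with earlier queries.

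Apply Gram–Schmidt to the $s$-blocks of these queries, adding a new orthogonal vector by a fixed rule whenever a query lies in the current span. This gives orthonormal vectors $q_1,\dots,q_{T+1}$, where $q_t$ is determined by $\langle u_s,q_i\rangle$ for $i<t$. By rotation invariance, the numbers $\langle u_s,q_t\rangle$ have the joint law of the first $T+1$ coordinates of a uniform unit vector. Their sum of squares has mean $(T+1)/d$.

The $s$-block of $\rho(\omega_{|s|})$ is a multiple of the $s$-block of the query and has norm at most $100$. Markov's inequality and a union bound over nodes give

$$\Pr(\mathcal E^c)\le2^K\frac{100^2(T+1)}{d\delta^2}.$$

Choose $d$ so that this is at most $1/4$.

**Step 6: right turns take time.** Work on $\mathcal E$. Then $a_{s1}>0$ at query $t$ implies $\tau(s)<t$. Also, if $\tau(s)<\infty$, then $a_s>0$ at query $\tau(s)$, by (11). Hence the times $\tau$ are finite and strictly increasing along the right turns of any active leaf.

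Let $\tau^-(s)$ be the time $\tau$ of the last node at which $s$ turns right, or $0$ if there is none. For $\tau(s)<\infty$, the interval $I_s=(\tau^-(s),\tau(s)]$ is nonempty. The intervals belonging to the right turns of one active leaf are disjoint.

Give query $t$ the score

$$X_t=\sum_{k\ge0}3^{-k}\mathbf 1\{\xi_t\le p_k\},\qquad\text{so that}\quad\mathrm E X_t\le3/N.$$

We prove by induction on $\tau(s)<\infty$ that

$$\sum_{t\in I_s}X_t\ge3^{-k(s)}. \tag{15}$$

At query $\tau(s)$, we have $a_s>0$ and $a_{s1}=0$. If $s$ is shielded there, then $\xi_{\tau(s)}\le p_{k(s)}$, and (15) holds. Otherwise, some active leaf turns right at three nodes below $s$, each of deficit $k(s)+1$. Their times precede $\tau(s)$, and their intervals are disjoint subsets of $I_s$. By induction, they contribute at least $3\cdot3^{-k(s)-1}$. This proves (15).

Suppose an active leaf at the output has fewer than $K/4$ zeros. Its right turns at positive deficit are no more numerous than its zeros. It therefore has more than $K/2$ right turns at deficit zero, and (15) gives $\sum_{t\le T}X_t>K/2$. By Markov's inequality, this has probability at most $6T/(NK)=1/4$. Together with Step 5 and (14), this proves part 3. ∎

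### B.2 Proof of Theorem 2

Apply Lemma 5 with

$$K=\min\big\{\lfloor\sqrt T\rfloor,\ 1+\lfloor\log_{1/\gamma}n\rfloor\big\},\qquad\beta=\frac{GK}{1100\sqrt T}.$$

Let each $X_i$ be the centered ball of radius $510\beta/(\mu\sqrt n)$. Give every player the loss

$$f(z)=g(w)+\frac\mu2\|z\|^2,\qquad w=\frac1{\sqrt n}\sum_ix_i.$$

Then $F_i=\nabla g(w)/\sqrt n+\mu x_i$, and Assumption 2 holds. One query to the oracle of $g$ answers one query to the game, with second moment at most $(1020\beta)^2+4200\beta^2T/K^2\le G^2$.

Since $\gamma^{1-K}\le n$, the loss is $2001\mu$-smooth in each $x_i$. The point $x_i-F_i/(2001\mu)$ is feasible, because it is a convex combination of $x_i$ and $-\nabla g(w)/(\mu\sqrt n)\in X_i$. Player $i$ can therefore gain at least $\|F_i\|^2/(4002\mu)$. Hence

$$\operatorname{Gap}(z)\ge\frac{\sum_i\|F_i\|^2}{4002\mu}\ge\frac{\|\sum_iF_i\|^2}{4002\mu n}=\frac{\|\nabla g(w)+\mu w\|^2}{4002\mu}.$$

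By Lemma 5, the expected gap is at least $\beta^2/(8004\mu)$ on average over the hidden vectors, and thus for some fixed choice of them. As $K\ge c_0\min\{\sqrt T,\log(2n)\}$, the first claim follows. For the second, choose $\mu=1020\beta/D$, which makes the diameter of $Z$ equal to $D$. ∎

### B.3 Proof of Corollary 2

*Lower bound.* Take $\beta=3\epsilon$ and $\mu=510\beta/R$. Let $K$ be the largest integer with $2001\gamma^{1-K}\mu\le L$, so that $K\ge c_0\log(LR/\epsilon)$. The function $g+\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth, and its minimizer has norm at most $R$. If $T\le\sigma^2K^2/(4200\beta^2)$, its oracle has variance at most $\sigma^2$. Lemma 5 then gives an expected gradient norm of at least $\beta/2>\epsilon$.

*Upper bound.* Run Lines 2–3 of Algorithm 2 on the operator $F(z)+\mu z$ over the centered ball of radius $2R$, with

$$\mu=\epsilon/R,\qquad G^2=26\sigma^2,\qquad K=\lceil\log_2(LR/\epsilon)\rceil,\qquad m=\lceil KG^2/\epsilon^2\rceil.$$

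The proof of (7) uses only strong monotonicity and the second-moment bound, and it holds for any integer $m$. So $z=z^K$ has a certificate $(v,e)$ satisfying (7).

Let $z^*$ be a zero of $F$ with $\|z^*\|\le R$, and assume $F(z)\ne0$. The point $\hat w=z^*-RF(z)/\|F(z)\|$ lies in the ball, and monotonicity gives $R\|F(z)\|\le\langle F(z),z-\hat w\rangle$.

Put $t=\epsilon/(LR)$ and $w=z+t(\hat w-z)$. By (3) and the certificate, $\langle F(w)+\mu w,z-w\rangle\le\langle v,z-w\rangle+e$. Dividing by $t$, and using $\|z-\hat w\|\le4R$ and Lipschitz continuity, we obtain

$$R\|F(z)\|\le4R(\|v\|+2\epsilon)+\frac et+16LR^2t.$$

Thus $\|F(z)\|\le4\|v\|+24\epsilon+Le/\epsilon$, whose expectation is at most $C\epsilon$ by (7). The number of queries is $(K+1)m=O(\sigma^2K^2/\epsilon^2)$. Rescaling $\epsilon$ by a constant completes the proof. ∎
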